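\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\fn}[1]{\|#1\|_{\text{F}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{J}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Tr}{Tr}

\title{Sharp rates for sparse plus low-rank matrix embedding,\\ with and without incoherence}
\author{Claude}
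\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dense $m\times n$ matrix can be compressed greedily by removing, at each iteration, either its $k$ leading singular triplets or its $k(m+n)$ largest entries. Let the matrix be the sum of one with $s(m+n)$ nonzeros and one of rank $\rho$, and let $\beta$ be the fraction of the low-rank energy that lies on the sparse support. For $\beta<k/\rho$, Tefagh, Jhanwar, and Zarepisheh proved that one iteration removes a fraction $k/\alpha^*$ of the squared norm, where $\alpha^*$ is at least of order $s\rho/k$.

We replace $\alpha^*$ by the strictly smaller constant $(s+\rho+2\sqrt{\beta s\rho})/(1-\beta)$. It is valid for all $\beta<1$, and it is attained for every rational $\beta\in(0,1)$ and every rational ratio $s/\rho$. For fixed $s$ and $\rho$, we show that the best constant is $(\frac14+o(1))\rho\ln\frac1{1-\beta}$ as $\beta\to1$. With no assumption on $\beta$, we prove the bounds $\mathcal O(\rho(s+\ln p))$ and $\mathcal O(\rho s/\ln(1+\min\{s,\rho\})+\rho\ln^2p)$, where $p=\min\{m,n\}$. The latter estimate also strengthens the Kashin--Razborov rigidity bound for arbitrary Hadamard matrices by a logarithmic factor. Finally, we prove that on every input, a single run of the R2-Trust algorithm approximates the whole accuracy--cost frontier, up to an additive error and an explicit increase in cost.
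\end{abstract}

\noindent\textbf{Keywords.} sparse plus low-rank, matrix embedding, greedy approximation, incoherence, matrix rigidity, Hardy inequality

\section{Introduction}\label{sec:intro}

Sums of a sparse matrix and a low-rank matrix are cheap to store and to multiply by vectors. Much of their theory concerns the recovery of the two summands, which requires an incoherence condition to tell them apart~\cite{Candes,Chandra}. When the sum is only meant to stand in for a dense matrix in later computations, the summands need not be identifiable, and it is much less clear what incoherence is needed for.

Tefagh, Jhanwar, and Zarepisheh~\cite{TJZ} studied this second task under the name \emph{sparse-plus-low-rank matrix embedding}, with the dose-influence matrices of radiotherapy planning in mind. Their algorithms repeatedly spend $k(m+n)$ stored values on the better of a sparse update and a low-rank update. On an arbitrary matrix, such a step may remove only a fraction of order $k/\min\{m,n\}$ of the squared norm. Their main theorem gives a dimension-independent fraction for sparse-plus-low-rank matrices.

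That theorem leaves three questions open. Its constant grows like the product of the rank and the sparsity, although the cost of the representation is their sum. It needs the sparse support to hide less than a $k/\rho$ share of the energy of the rank-$\rho$ component. And it describes one iteration, after which the residual need not satisfy its hypotheses. We address all three.

\medskip\noindent\textbf{Contributions.}
\begin{itemize}[leftmargin=1.5em]
\item \emph{Optimal constants.} We prove a strictly stronger guarantee under the sole condition that the low-rank component is not completely hidden, and we construct matrices that attain it (Theorems~\ref{thm:main} and~\ref{thm:equality}). For fixed rank and sparsity, we also find the exact asymptotics as the hidden share tends to one (Theorem~\ref{thm:log} and Corollary~\ref{cor:asymptotics}).
\item \emph{No incoherence.} We drop the condition altogether, at the price of a logarithmic term in the dimension (Theorem~\ref{thm:free}). Even then, the product of rank and sparsity can be beaten by an unbounded factor (Theorem~\ref{thm:subproduct}).
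\item \emph{Complete runs.} We bound the number of iterations that R2-Trust, with its rectification step, needs to compete with any sparse-plus-low-rank approximation of any matrix (Theorem~\ref{thm:run}).
\end{itemize}
Section~\ref{sec:background} states the earlier theorem and discusses related work. Section~\ref{sec:step} treats one iteration and Section~\ref{sec:run} treats complete runs. Section~\ref{sec:conclusion} lists what remains open.

\section{Background and related results}\label{sec:background}

\subsection{The embedding model and its known guarantee}

All matrices are real unless stated otherwise. For an $m\times n$ matrix $R$, let $p=\min\{m,n\}$, and let $\sigma_1(R)\ge\sigma_2(R)\ge\cdots$ be its singular values, continued by zeros. The matrix $\cP_\Omega(R)$ keeps the entries of $R$ in the set $\Omega$, and $\cP_N(R)$ keeps the $N$ entries of largest magnitude (all of them if $N\ge mn$). For an integer batch size $k\ge1$ and $A\ne0$, define
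\[
\Delta_k(R)=\max\Big\{\fn{\cP_{k(m+n)}(R)}^2,\ \sum_{i=1}^k\sigma_i(R)^2\Big\},
\qquad
\alpha_k(A)=\frac{k\fn{A}^2}{\Delta_k(A)}.
\]
The better of the two updates removes exactly the fraction $k/\alpha_k(A)$ of $\fn A^2$, so we want upper bounds on $\alpha_k(A)$. Since $\Delta_k\le k\Delta_1$, we have $\alpha_k(A)\ge\alpha_1(A)$.

Throughout, $s\ge k$ is real and $\rho\ge k$ is an integer. We call $A=S+L$ \emph{$(s,\rho)$-structured} if $\Omega=\supp(S)$ has at most $s(m+n)$ elements and $\rank(L)\le\rho$. Its \emph{masking is at most $\beta$} if $\fn{\cP_\Omega(L)}^2\le\beta\fn L^2$. In this notation, \cite[Theorem~4.14]{TJZ} states that
\begin{equation}\label{eq:old}
\beta<\frac k\rho\quad\Longrightarrow\quad
\alpha_k(A)\le\alpha^*:=s+(1-\beta)\Bigg(\frac{\sqrt k+\sqrt s}{\sqrt{k/\rho}-\sqrt\beta}\Bigg)^{2}.
\end{equation}
We write $\ip\cdot\cdot$ for the Frobenius inner product and $\one_N$ for the all-ones matrix of order $N$. The letters $C$ and $c$, without subscripts, denote positive absolute constants.

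\subsection{Related techniques}

\noindent\textbf{Rigidity techniques.}
A bound on $\alpha_1(A)$ that does not involve $\beta$ says that a matrix with flat entries and a flat spectrum cannot be made low rank by changing few entries. Kashin and Razborov~\cite{KR} showed that reducing a Hadamard matrix of order $n$ to rank $r\le n/2$ takes $\Omega(n^2/r)$ changes, and de Wolf~\cite{dW} improved the constant. This corresponds to the product $s\rho$, and it is the best bound we know of that covers all Hadamard matrices. Cao, Qi, and Wang~\cite{CQW} recently proved much stronger bounds for Walsh--Hadamard matrices, character tables, and certain Kronecker products. Their proofs use the algebraic structure of these families, which our inputs lack. Lemma~\ref{lem:minor} refines the classical method of finding an unchanged submatrix.

\medskip\noindent\textbf{Techniques for coherent matrices.}
Without incoherence, $S$ and $L$ can be arbitrarily large compared with their sum~\cite{TTV}. For a known support with $d$ elements per row, Musco, Musco, and Woodruff~\cite{MMW} obtained additive error $\varepsilon\fn A^2$ with rank $\mathcal O(\rho d/\varepsilon)$. They also showed that, outside a few rows, a low-rank matrix cannot concentrate on a sparse support. Lemma~\ref{lem:columns} is a statement of this kind, and it comes from the reweighting argument of Cohen et al.~\cite{Cohen}. For the different model in which $S$ consists of whole rows, Szolnoky~\cite{Sz} gave assumption-free a posteriori certificates.

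\medskip\noindent\textbf{Greedy techniques.}
Convergence rates for greedy algorithms are classically derived from a correlation inequality between the residual and a comparison element~\cite{DT,BCDD}. Bhaskara et al.~\cite{BRW} applied this approach to weighted low-rank approximation, assuming that the comparison matrix has bounded norm. Section~\ref{sec:run} follows the same scheme, but needs no norm assumption.

\section{Per-iteration analysis}\label{sec:step}

Two of our bounds hold in a stronger form that Section~\ref{sec:run} will use. We call $A$ \emph{$\alpha$-detectable} if
\begin{equation}\label{eq:detect}
\ip RA^2\le\frac\alpha k\,\Delta_k(R)\,\fn A^2\qquad\text{for all }R\in\R^{m\times n}.
\end{equation}
Taking $R=A$ gives $\alpha_k(A)\le\alpha$. The first lemma compares larger budgets with the budget of one iteration.

\begin{lemma}\label{lem:budget}
Let $R\in\R^{m\times n}$, let $\delta=\Delta_k(R)/k$, and let $t,t'\ge k$ be real.
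\begin{enumerate}[label=(\alph*),nosep]
\item If $|\Gamma|\le t(m+n)$, then $\fn{\cP_\Gamma(R)}^2\le t\delta$.
\item If $0\preceq K\preceq I$ and $\Tr K\le t$, then $\fn{RK^{1/2}}^2\le t\delta$.
\item If $|\supp(S)|\le t(m+n)$ and $\rank(L)\le t'$, then $|\ip R{S+L}|\le\sqrt\delta\,(\sqrt t\,\fn S+\sqrt{t'}\,\fn L)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (b), the left side is a weighted sum of the $\sigma_i(R)^2$, with weights in $[0,1]$ of total at most $t$. After multiplication by $k/t\le1$, the weights have total at most $k$, so the sum is at most $\sum_{i\le k}\sigma_i(R)^2\le k\delta$. The same argument on the squared entries gives (a). For (c), use Cauchy--Schwarz, part (a) with $\Gamma=\supp(S)$, and part (b) with $K$ the projection onto the row space of $L$.
\end{proof}

\subsection{The optimal constant}

\begin{theorem}[additive guarantee]\label{thm:main}
If $A$ is $(s,\rho)$-structured with masking at most $\beta<1$, then $A$ is $\alpha^\circ$-detectable, where
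\begin{equation}\label{eq:new}
\alpha^\circ=\alpha^\circ(s,\rho,\beta):=\frac{s+\rho+2\sqrt{\beta s\rho}}{1-\beta}
=s+\frac{(\sqrt\rho+\sqrt{\beta s})^2}{1-\beta}.
\end{equation}
In particular, one iteration removes at least the fraction $k/\alpha^\circ$ of $\fn A^2$. Moreover, $\alpha^\circ<\alpha^*$ whenever $\beta<k/\rho$.
\end{theorem}
\begin{proof}
Put $b=\sqrt\beta$, $z=(\fn S,\fn L)^T$, $w=(\sqrt s,\sqrt\rho)^T$, and $M=\left(\begin{smallmatrix}1&-b\\-b&1\end{smallmatrix}\right)$. Since $|\ip SL|=|\ip S{\cP_\Omega(L)}|\le b\fn S\fn L$, we have $\fn A^2\ge z^TMz$. The matrix $M$ is positive definite, so
\[
(w^Tz)^2\le(w^TM^{-1}w)(z^TMz)\le\alpha^\circ\fn A^2.
\]
Lemma~\ref{lem:budget}(c) now gives \eqref{eq:detect}.

For the comparison, put $a=\sqrt{k/\rho}$, so that $b<a\le1$. Then $a-b\le a(1-b^2)$ and $b(a-b)<1-b^2$. Therefore $(\sqrt\rho+b\sqrt s)(a-b)<(1-\beta)(\sqrt k+\sqrt s)$, which is equivalent to $\alpha^\circ<\alpha^*$.
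\end{proof}

For $k=1$ and $\beta=0$, the constant falls from $s+\rho(1+\sqrt s)^2$ to $s+\rho$. For $k=s=\rho$, the guaranteed fraction rises from $(1-\sqrt\beta)/(5+3\sqrt\beta)$ to $(1-\sqrt\beta)/2$.

We next show that \eqref{eq:new}, including its cross term, is exact. The construction starts from a dense pseudorandom support. It then uses mutually unbiased bases~\cite{WF} to make that support sparse without changing any singular value.

\begin{theorem}[equality]\label{thm:equality}
For all rational $\beta\in(0,1)$ and $\theta>0$, there is a positive integer $D$ with the following property. If $\rho$ is a multiple of $D$, $s=\theta\rho$, and $k\le\min\{s,\rho\}$, then some $(s,\rho)$-structured matrix with masking $\beta$ satisfies $\alpha_k(A)=\alpha^\circ(s,\rho,\beta)$.
\end{theorem}
\begin{proof}
Choose $x\in(1,1/\beta)$ with $\beta(x-1)^2=\theta(1-\beta x)^2$.

\emph{The support.} Write $\beta=a/q$ and $N=q^{r+1}$. Index the rows and columns of a zero--one matrix $B$ by $\mathbb Z_q^r\times\mathbb Z_q$. Put a one at $((y,y_0),(z,z_0))$ when $y\cdot z+y_0+z_0\in\{0,\dots,a-1\}$ modulo $q$. All row and column sums equal $\beta N$. Let $\omega=e^{2\pi\mathrm i/q}$. By Fourier expansion, $B-\beta\one_N$ is a combination of the matrices $(\omega^{l(y\cdot z+y_0+z_0)})$, $1\le l<q$, with coefficients of modulus at most one. The $l$th of them has spectral norm $q\,\sigma_1(F_l)^r$, where $F_l=(\omega^{lyz})_{y,z\in\mathbb Z_q}$. As $F_l$ has Frobenius norm $q$ and rank at least two, $\sigma_1(F_l)<q$. We can therefore fix $r$ so large that
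\[
x\,\sigma_1(B-\beta\one_N)\le\sigma:=(1-\beta x)N.
\]
The two terms in $xB-\one_N=x(B-\beta\one_N)-(1-\beta x)\one_N$ have orthogonal row spaces and orthogonal column spaces. Hence $\sigma_1(xB-\one_N)=\sigma$.

\emph{The change of bases.} Let $w\ge4$ be a power of $4$ with $(x-1)^2w\ge1$, and let $H_4$ be the Sylvester--Hadamard matrix of order four. Let $O_1,O_2,O_3$ be the Kronecker powers of order $w$ of the orthogonal matrices $I_4$, $\frac12H_4$, and $\frac12\one_4-I_4$. For $i\ne j$, all entries of $O_iO_j^T$ are $\pm w^{-1/2}$. For the last pair, this holds because each row of $H_4$ has an even number of minus signs and each row of $\one_4-2I_4$ has one. Define orthogonal matrices of order $D=w^N$ by
\[
U_i=\bigotimes_{l=1}^N\begin{cases}O_1&\text{if }l=i,\\O_2&\text{otherwise,}\end{cases}
\qquad
V_j=\bigotimes_{l=1}^N\begin{cases}O_1&\text{if }B_{lj}=1,\\O_3&\text{otherwise.}\end{cases}
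\]
If $B_{ij}=0$, all entries of $U_iV_j^T$ have magnitude $D^{-1/2}$. If $B_{ij}=1$, exactly one of its Kronecker factors is the identity, so it has $D^2/w$ nonzero entries, of magnitude $(w/D)^{1/2}$.

For an $N\times N$ matrix $X$, let $\widehat X$ have the blocks $X_{ij}U_iV_j^T$. It is orthogonally equivalent to $X\otimes I_D$. Set $S_0=x\widehat B$, $L_0=-\widehat{\one_N}$, and $A_0=S_0+L_0$. Then $\rank(L_0)=D$, the masking is $\beta$, and $S_0$ has $\nu_0=\beta N^2D^2/w$ nonzeros. Also $\sigma_1(A_0)=\sigma$, and the largest entry of $A_0$ has magnitude $\mu=(x-1)(w/D)^{1/2}$. The choice of $x$ gives
\[
\nu_0\mu^2=DN^2\beta(x-1)^2=\theta D\sigma^2,\qquad(1+\sqrt{\beta\theta})\,\sigma=(1-\beta)N.
\]
It follows that $\fn{A_0}^2=DN^2\big(\beta(x-1)^2+1-\beta\big)=\alpha^\circ(\theta D,D,\beta)\,\sigma^2$.

\emph{The dimensions.} Let $A$ be $I_{\rho/D}\otimes\one_b\otimes A_0$, padded with zeros so that
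\[
m+n=\frac{b^2\nu_0}{\theta D}=\frac{b^2\sigma^2}{\mu^2}.
\]
This is possible for suitable large $b$, because $\theta$ is rational and the unpadded size is linear in $b$. The low-rank component has rank $\rho$, the sparse component has $\theta\rho(m+n)$ nonzeros, and the masking is still $\beta$. Finally, $\Delta_1(A)=b^2\sigma^2$ and $\fn A^2=\alpha^\circ(s,\rho,\beta)b^2\sigma^2$. Thus $\alpha^\circ=\alpha_1(A)\le\alpha_k(A)\le\alpha^\circ$.
\end{proof}

\subsection{Removing the masking assumption}

The matrices above have large rank and sparsity. When $s$ and $\rho$ are held fixed, much better bounds are available near $\beta=1$, because the given decomposition can be exchanged for one with little masking. The tool is the following consequence of \cite[Theorem~2]{Cohen}, for which we include a short proof.

\begin{lemma}\label{lem:columns}
Let $\mathcal V\subseteq\R^n$ be a subspace of dimension at most $\rho$, let $d>0$, and let $0<\eta\le1$. There is a set $E$ of at most $2\rho d/\eta$ coordinates such that
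\[
\sum_{j\in\Gamma\setminus E}x_j^2\le\eta\sum_{j\notin\Gamma}x_j^2\qquad\text{for all $x\in\mathcal V$ and all $\Gamma$ with $|\Gamma|\le d$.}
\]
\end{lemma}
\begin{proof}
Write the elements of $\mathcal V$ as $x_j=v_j^Tu$ with $u\in\R^\rho$. Put $\tau=\eta/(2d)$, fix $\lambda>0$, and let $G=\lambda I+\sum_jw_jv_jv_j^T$. The function $\ln\det G-\tau\sum_j\ln w_j$ tends to infinity when a weight tends to zero, so it has a minimizer $w\in(0,1]^n$. At this point $w_jv_j^TG^{-1}v_j\le\tau$, with equality on $E=\{j:w_j<1\}$. These numbers sum to at most $\rho$, so $|E|\le\rho/\tau$. By Cauchy--Schwarz, $w_jx_j^2\le\tau u^TGu$, and hence
\[
\sum_{j\in\Gamma}w_jx_j^2\le\frac\eta2\Big(\lambda\|u\|^2+\sum_{j\in\Gamma}w_jx_j^2+\sum_{j\notin\Gamma}x_j^2\Big).
\]
Absorbing the middle term gives the claim with an extra term $\eta\lambda\|u\|^2$ on the right. Now let $\lambda\to0$ along a sequence on which $E$ is constant.
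\end{proof}

From now on, $d\ge s$ bounds the number of elements of $\Omega$ in every row. All our quantities are invariant under transposition, so we may always take $d=\max\{s,p\}$, in which case $d/s\le p$. Let $\Omega_i$ be the set of columns that $\Omega$ meets in row $i$. Given $T\ge2$, the \emph{class} $a(i)$ of row $i$ is the least integer $a\ge0$ with $|\Omega_i|\le sT^a$. There are at most $2+\log_T(d/s)$ classes, and
\begin{equation}\label{eq:classes}
\sum_{i=1}^m sT^{a(i)}\le sm+T|\Omega|\le\tfrac32\,Ts(m+n).
\end{equation}

\begin{lemma}[staircase truncation]\label{lem:stair}
Let $A=S+L$ be $(s,\rho)$-structured, $T\ge2$, and $0<\eta\le1$. After a permutation of the columns, one can replace a terminal segment of each row of $L$ by zeros so that the resulting matrix $L'$ agrees with $A$ outside a set $\Omega'$, and
\[
|\Omega'|\le\frac{7T\rho s}{\eta}(m+n),\qquad
\rank(L')\le\rho\Big(2+\log_T\frac ds\Big),\qquad
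\fn{\cP_{\Omega'}(L')}^2\le\eta\fn A^2.
\]
\end{lemma}
\begin{proof}
Let $E_a$ be the set given by Lemma~\ref{lem:columns} for the row space of $L$ and the size $sT^a$. The sets $F_a=E_0\cup\dots\cup E_a$ are nested, so we can order the columns to make each of them a terminal segment. Moreover, $|F_a|\le4\rho sT^a/\eta$. Form $L'$ by zeroing row $i$ on $F_{a(i)}$, and let $\Omega'$ consist of these positions together with $\Omega$. The first bound follows from \eqref{eq:classes}. The rows of $L'$ in one class span at most $\rho$ dimensions, which gives the second. For the third, Lemma~\ref{lem:columns} with $\Gamma=\Omega_i$ in row $i$ yields $\fn{\cP_{\Omega'}(L')}^2\le\eta\fn{\cP_{\Omega^c}(L)}^2$, and $L$ agrees with $A$ on $\Omega^c$.
\end{proof}

\begin{theorem}[no masking assumption]\label{thm:free}
For all $T\ge2$ and $0<\varepsilon\le1$, every $(s,\rho)$-structured matrix is $\alpha$-detectable with
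\[
\alpha=(1+\varepsilon)^2\rho\Big(\frac{15Ts}{\varepsilon^2}+\log_T\frac ds\Big).
\]
In particular, one may take $\alpha=4\rho(30s+\log_2(d/s))$, and hence also $\alpha=4\rho(30s+\log_2p)$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:stair} with $\eta=\varepsilon^2/2$, and put $S'=A-L'$ and $Z=\cP_{\Omega'}(L')$. Then
\begin{equation}\label{eq:split}
S'=\cP_{\Omega'}(A)-Z,\qquad L'=\cP_{(\Omega')^c}(A)+Z.
\end{equation}
Thus $(\fn{S'}^2+\fn{L'}^2)^{1/2}\le\fn A+\sqrt2\fn Z\le(1+\varepsilon)\fn A$. Lemma~\ref{lem:budget}(c) and Cauchy--Schwarz give \eqref{eq:detect} with the constant $(1+\varepsilon)^2\rho\,(14Ts/\varepsilon^2+2+\log_T(d/s))$. Finally, $2\le Ts/\varepsilon^2$.
\end{proof}

For $k=1$, the order $s\rho$ of \eqref{eq:old} therefore needs no incoherence once $s\ge\ln p$ or $d=\mathcal O(s)$. We now show that this order can be improved. The classical rigidity argument selects so few rows that a constant share of the columns avoid $\Omega$. We select more rows, keep an exponentially small share of the columns, and compensate by reweighting them. Let $A_E$ denote the restriction of $A$ to the columns in $E$, and set
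\[
h_d(A)=\sum_i\ \max_{|\Gamma|\le d}\ \sum_{j\in\Gamma}a_{ij}^2 .
\]

\begin{lemma}\label{lem:minor}
Suppose that $A$ agrees with a matrix $L$ of rank at most $\rho$ outside a set $\Omega$ with at most $d$ elements per row. For each $0<\xi\le4\rho$, there is a set $E$ of at most $8\rho d/\xi$ columns such that
\[
\fn A^2\le2\fn{A_E}^2+11e^{4\xi}\sqrt\rho\,\big(h_d(A)+\fn{AA^T}\big).
\]
\end{lemma}
\begin{proof}
Let $X=\cP_{\Omega^c}(A)$, with rows $x_i$. We first prove
\begin{equation}\label{eq:minor}
\fn X^2\le2\fn{X_E}^2+2e^{4\xi}h_d(X)+4e^{2\xi}\sqrt\rho\,\fn{XX^T}.
\end{equation}
We may assume $\fn X=1$. Draw a row index $i$ with probability $\|x_i\|^2$, and define
\[
\pi_j=\Pr(j\in\Omega_i),\qquad\pi_{jl}=\Pr(j,l\in\Omega_i),\qquad q_j=1-\pi_j.
\]
Put $M=8\rho$ and $E=\{j:\pi_j>\xi/M\}$. Since $\sum_j\pi_j\le d$, the set $E$ has the required size. For $j\notin E$ we have $q_j\ge\frac12$ and $q_j^{1-M}\le e^{2\xi}$.

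Draw $i_1,\dots,i_M$ independently in this way, and let $z_b=x_{i_b}/\|x_{i_b}\|$. Let $Y$ be the set of columns outside $E\cup\Omega_{i_1}\cup\dots\cup\Omega_{i_M}$, and define the $M\times M$ Gram matrix
\[
G_{bb'}=\sum_{j\in Y}q_j^{1-M}z_{bj}z_{b'j}.
\]
On $Y$, each $z_b$ is a multiple of a row of $L$. Hence $\rank(G)\le\rho$ and $(\Tr G)^2\le\rho\fn G^2$. Taking expectations and using Jensen's inequality,
\begin{equation}\label{eq:moments}
(\Ex G_{11})^2\le\frac\rho M\,\Ex G_{11}^2+\rho\,\Ex G_{12}^2 .
\end{equation}
We estimate the three moments. Since $z_b$ vanishes on $\Omega_{i_b}$, the condition $j\notin\Omega_{i_b}$ may be dropped from any sum that contains $z_{bj}$.

First, averaging over $i_2,\dots,i_M$ cancels the weights, so $\Ex G_{11}=1-\fn{X_E}^2$.

Second, $G_{12}=z_1^TDz_2$ for a diagonal matrix $0\preceq D\preceq e^{2\xi}I$ that depends only on $i_3,\dots,i_M$. Therefore $\Ex G_{12}^2=\Ex\fn{XDX^T}^2\le e^{4\xi}\fn{XX^T}^2$.

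Third, let $j,l\notin E$, possibly equal. Then $\Pr(j,l\notin\Omega_i)\le q_jq_l+\pi_{jl}\le q_jq_le^{4\pi_{jl}}$. Since $M\pi_{jl}\le\xi$, convexity gives $e^{4M\pi_{jl}}\le1+e^{4\xi}M\pi_{jl}/\xi$. For a fixed row vector $z$, we also have
\[
\sum_l\pi_{jl}z_l^2=\Ex\Big[\mathbf 1_{\{j\in\Omega_i\}}\sum_{l\in\Omega_i}z_l^2\Big]\le\frac\xi M\,h_d(z).
\]
Combining these facts,
\[
\Ex[G_{11}^2\mid i_1]\le\sum_{j,l\notin E}z_{1j}^2z_{1l}^2\,e^{4M\pi_{jl}}\le1+e^{4\xi}h_d(z_1),
\]
and so $\Ex G_{11}^2\le1+e^{4\xi}h_d(X)$.

If $\fn{X_E}^2\ge\frac12$, then \eqref{eq:minor} holds. Otherwise \eqref{eq:moments} gives $\frac18\le\frac18e^{4\xi}h_d(X)+\rho e^{4\xi}\fn{XX^T}^2$. One of the two terms is at least $\frac1{16}$, and \eqref{eq:minor} holds again.

To pass from $X$ to $A$, note that $\fn A^2=\fn X^2+\fn{\cP_\Omega(A)}^2$, and that $\fn{\cP_\Omega(A)}^2$ and $h_d(X)$ are both at most $h_d(A)$. The triangle inequality for the Schatten $4$-norm gives $\fn{XX^T}\le2\fn{AA^T}+2\fn{\cP_\Omega(A)}^2$. Substituting these bounds into \eqref{eq:minor} proves the lemma.
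\end{proof}

\begin{theorem}[below the product]\label{thm:subproduct}
Every nonzero $(s,\rho)$-structured matrix satisfies
\[
\alpha_k(A)\le C\rho\,\Big(\frac{s}{\ln(1+\min\{s,\rho\})}+\ln^2\frac{2d}s\Big).
\]
\end{theorem}
\begin{proof}
Put $\mu=\min\{s,\rho\}$ and $\Lambda=2+\log_2(d/s)$. If $\Lambda>\sqrt s$, or if $\mu$ is below an absolute constant, the claim follows from Theorem~\ref{thm:free}. Assume that neither holds. Normalize $\fn A=1$, and set $\delta=1/\alpha_k(A)$ and $\xi=\frac1{32}\ln\mu$.

Split the rows into classes with $T=2$. Apply Lemma~\ref{lem:minor} to the submatrix $A_a$ of class $a$, with $s2^a$ in place of $d$, and sum over $a$. By \eqref{eq:classes}, the exceptional columns account for at most $24\rho s(m+n)/\xi$ positions in total, and the terms $h_{s2^a}(A_a)$ for at most $3s(m+n)$ positions. Both contributions are bounded by Lemma~\ref{lem:budget}(a). The matrices $A_aA_a^T$ are diagonal blocks of $AA^T$, so $\sum_a\fn{A_aA_a^T}\le\sqrt\Lambda\,\fn{AA^T}$. Also $\fn{AA^T}^2=\sum_i\sigma_i(A)^4\le(k\delta)^2+\delta$, since $\sigma_{k+1}(A)^2\le\delta$. Altogether,
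\[
1\le\frac{48\rho s\delta}{\xi}+11\mu^{1/8}\sqrt\rho\,\Big(3s\delta+s^{1/4}\big(k\delta+\sqrt\delta\big)\Big).
\]
Suppose that $\delta\le\xi/(96\rho s)$. Then the first term is at most $\frac12$. Since $k\le\sqrt{\rho s}$, the second is at most
\[
11\mu^{1/8}\big(3\xi\rho^{-1/2}+\xi s^{-1/4}+\sqrt\xi\,s^{-1/4}\big)\le11\mu^{-1/8}(4\xi+\sqrt\xi),
\]
which is below $\frac12$ for large $\mu$. This contradiction shows that $\alpha_k(A)\le96\rho s/\xi$.
\end{proof}

Specializing to Hadamard matrices improves the bound of~\cite{KR,dW}.

\begin{corollary}\label{cor:hadamard}
Reducing any Hadamard matrix of order $n$ to real rank at most $r$, where $1\le r\le cn$, requires changing at least $c\,(n^2/r)\ln(1+\min\{r,n/r\})$ entries.
\end{corollary}
\begin{proof}
Suppose that $\nu$ changes suffice, and put $s=\max\{1,2\nu/n\}$. Let $A$ consist of $n/2$ rows with at most $s$ changes each. Then $\fn A^2=n^2/2$ and $\Delta_1(A)=3n/2$, so $\alpha_1(A)=n/3$. Theorem~\ref{thm:subproduct} with $d=s$ gives $s\ge c_1(n/r)\ln(1+\min\{r,s\})$ for an absolute $c_1\in(0,1)$. In particular, $s\ge c_2n/r$ with $c_2=c_1\ln2$. For $r<c_2n$ this forces $s>1$, so $\nu=sn/2$. Finally, $\ln(1+\min\{r,s\})\ge c_2\ln(1+\min\{r,n/r\})$ by concavity.
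\end{proof}

\subsection{Nearly complete masking}

We return to bounds that do not depend on the dimensions or on $d$. The truncation in Lemma~\ref{lem:stair} is a vector-valued Hardy operator, and the next lemma constructs test vectors that recover the constant $4$ of Hardy's inequality. They are the Takenaka--Malmquist functions~\cite{Takenaka} of a Blaschke--Potapov product~\cite{Potapov}; we verify the properties that we need.

\begin{lemma}\label{lem:hardy}
Let $v_1,\dots,v_n\in\R^r$, $\lambda>0$, and $0<\gamma\le1$. There is an $n\times n$ matrix $0\preceq K\preceq I$ with
\[
\Tr K\le\frac{\tan(\gamma/2)}{2\pi}\,\ln\det\Big(I+\frac1\lambda\sum_jv_jv_j^T\Big)
\]
such that, for all $u\in\R^r$ and $0\le t\le n$, the vector $x=(v_1^Tu,\dots,v_t^Tu,0,\dots,0)^T$ satisfies
\[
\|x\|\le\sqrt{\pi/\gamma}\,\|K^{1/2}x\|+\sqrt\lambda\,\|u\|.
\]
\end{lemma}
\begin{proof}
We may discard the indices with $v_j=0$. Define
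\[
G_t=\lambda I+\sum_{j\le t}v_jv_j^T,\qquad q_t=v_t^TG_{t-1}^{-1}v_t,\qquad c_t=(1+q_t)^{-1/2},\qquad g_t(\zeta)=\frac{c_t\zeta}{1+c_t\zeta}.
\]
Starting from $\Phi_0=\sqrt\lambda\,I$, define functions of the complex variable $\zeta$ by
\[
y_t=g_t\,\Phi_{t-1}G_{t-1}^{-1}v_t,\qquad
\Phi_t=\Phi_{t-1}+y_tv_t^T=\Phi_{t-1}\big(I+g_tG_{t-1}^{-1}v_tv_t^T\big).
\]
They are analytic on the closed unit disk, since $c_t<1$. On the circle $\zeta=e^{\mathrm i\psi}$, the identity $c_t^2q_t=1-c_t^2$ gives $g_t+\bar g_t+q_t|g_t|^2=1$. If $\Phi_{t-1}^*\Phi_{t-1}=G_{t-1}$, then $\Phi_{t-1}^*y_t=g_tv_t$ and $\|y_t\|^2=q_t|g_t|^2$. By induction, the following identities hold on the circle:
\begin{equation}\label{eq:TM}
\Phi_t^*\Phi_t=G_t,\qquad y_t^*\Phi_t=(1-g_t)v_t^T,\qquad\|y_t\|^2=\frac{1-c_t^2}{|1+c_t\zeta|^2}.
\end{equation}
The last expression is a Poisson kernel, so its mean over the circle is one. For $l>t$, the product formula gives $y_l=\Phi_tf$ with $f$ analytic and $f(0)=0$. Hence $y_t^*y_l=(1-g_t)v_t^Tf$ has mean zero. Thus, for $Y=[y_1\ \cdots\ y_n]$, the mean of $Y^*Y$ is $I$, and
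\[
K=\operatorname{Re}\,\frac1{2\pi}\int_{-\gamma}^{\gamma}Y^*Y\,d\psi
\]
satisfies $0\preceq K\preceq I$.

For the trace, use $|1+c_te^{\mathrm i\psi}|\ge(1+c_t)\cos(\psi/2)$ and
\[
\frac{1-c_t}{1+c_t}=\tanh\Big(\frac14\ln(1+q_t)\Big)\le\frac14\ln\frac{\det G_t}{\det G_{t-1}}.
\]
Summing over $t$ and using $\int_{-\gamma}^\gamma\sec^2(\psi/2)\,d\psi=4\tan(\gamma/2)$ gives the stated bound.

Finally, $Yx=(\Phi_t-\Phi_0)u$, and $\|\Phi_tu\|^2=u^TG_tu\ge\|x\|^2$ by \eqref{eq:TM}. Hence $\|Yx\|\ge\|x\|-\sqrt\lambda\,\|u\|$ at every point of the circle. The last claim follows because $(\pi/\gamma)\,x^TKx$ is the mean of $\|Yx\|^2$ over $[-\gamma,\gamma]$.
\end{proof}

\begin{theorem}[logarithmic dependence on the masking]\label{thm:log}
If $A\neq0$ is $(s,\rho)$-structured with masking at most $\beta<1$, then, for every $0<\varepsilon\le1$,
\[
\alpha_k(A)\le\frac{1+\varepsilon}4\,\rho\ln\frac1{1-\beta}+\frac{C\rho s}{\varepsilon^4}.
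\]
\end{theorem}
\begin{proof}
If $L=0$, then $\alpha_k(A)\le s$, so assume $L\ne0$. Normalize $\fn A=1$, and put $\delta=1/\alpha_k(A)$ and $\kappa=1/(1-\beta)$. Then $\fn L^2\le\kappa\fn{\cP_{\Omega^c}(L)}^2\le\kappa$. Set $\gamma=\sqrt{\varepsilon/10}$ and $\eta=\gamma^5/64$, and apply Lemma~\ref{lem:stair} with $T=2$. By \eqref{eq:split} and Lemma~\ref{lem:budget}(a), the matrix $S'=A-L'$ satisfies
\[
\fn{S'}\le\sqrt{14\rho s\delta/\eta}+\sqrt\eta.
\]
Write $L=UV^T$, where $U$ has at most $\rho$ orthonormal columns, and let $u_i$ and $v_j$ be the rows of $U$ and $V$. Then $\sum_i\|u_i\|^2\le\rho$ and $\sum_j\|v_j\|^2\le\kappa$. Let $K$ be given by Lemma~\ref{lem:hardy} with $\lambda=\eta/\rho$. By concavity of the logarithm, the log-determinant there is at most $\rho\ln(1+\kappa/\eta)$. Since $\tan(\gamma/2)\le(1+\gamma^2)\gamma/2$,
\begin{equation}\label{eq:trace}
\frac\pi\gamma\Tr K\le\frac{1+\gamma^2}4\,\rho\Big(\ln\kappa+\ln\frac2\eta\Big).
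\end{equation}
Row $i$ of $L'$ has the form required by Lemma~\ref{lem:hardy}, with $u=u_i$. Minkowski's inequality therefore gives
\[
\fn{L'}\le\sqrt{\pi/\gamma}\,\fn{L'K^{1/2}}+\sqrt\eta\le\sqrt{\pi/\gamma}\,\big(\fn{AK^{1/2}}+\fn{S'}\big)+\sqrt\eta .
\]
We have $1\le\fn{L'}+\fn{S'}$, and $\fn{AK^{1/2}}^2\le(\Tr K+k)\delta$ by Lemma~\ref{lem:budget}(b). Hence
\[
1\le\sqrt{\frac\pi\gamma(\Tr K+k)\delta}+3\sqrt{\frac{14\rho s\delta}{\gamma\eta}}+4\sqrt{\frac\eta\gamma}.
\]
The last term equals $\gamma^2/2$. Inserting \eqref{eq:trace} and using $1\le k\le s$, we obtain
\[
\Big(1-\frac{\gamma^2}2\Big)\sqrt{\alpha_k(A)}\le\frac12\sqrt{(1+\gamma^2)\rho\ln\kappa}+C\gamma^{-3}\sqrt{\rho s}.
\]
Square this inequality using $(a+b)^2\le(1+\gamma^2)a^2+2\gamma^{-2}b^2$. The theorem follows because $(1+\gamma^2)^2(1-\gamma^2/2)^{-2}\le1+10\gamma^2=1+\varepsilon$.
\end{proof}

One family of matrices shows that the logarithmic terms in both Theorem~\ref{thm:free} and Theorem~\ref{thm:log} are sharp.

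\begin{example}[a discrete Hardy operator]\label{ex:stair}
Let $0<q<1$, let $\ell\ge2$ be an integer, and put $T=8\rho\ell$. For $1\le a,b\le\ell$, take a group of $m_a=T^{\ell+1-a}$ rows and a group of $n_b=T^b$ columns. Let $L_0$ have the constant value $q^{b-a}/\sqrt{m_an_b}$ on block $(a,b)$, so that it has rank one. Let $S_0$ cancel the blocks with $b<a$, and put $A_0=S_0+L_0$. Then $A_0$ has order at most $2T^\ell$, its squared entries are at most $T^{-\ell-1}$, and $S_0$ has at most $2\ell T^\ell$ nonzeros. The nonzero singular values of $A_0$ are those of the triangular Toeplitz matrix $(q^{b-a})_{b\ge a}$ of order $\ell$, so
\[
\sigma_1(A_0)\le\frac1{1-q},\qquad\fn{A_0}^2=\sum_{j=1}^\ell\frac{1-q^{2j}}{1-q^2}.
\]
Since $\fn{L_0}^2\le q^{-2\ell}(1-q^2)^{-2}$ and $\fn{A_0}\ge1$, the masking is at most $1-q^{2\ell}(1-q^2)^2$.

Given any $p\ge T^{\ell+1}$, choose a positive integer $t$ with $2p\le t^2T^{\ell+1}\le8p$. The matrix $I_\rho\otimes(\one_t/t)\otimes A_0$ has order at most $2\rho tT^\ell\le p$. Pad it with zeros to a $p\times p$ matrix $A$. Its sparse component has at most $t^2T^{\ell+1}/4\le2p$ nonzeros, so $A$ is $(s,\rho)$-structured for every $s\ge1$, with the same masking as $A_0$. Any $2p$ squared entries of $A$ sum to at most one. Hence $\Delta_1(A)\le(1-q)^{-2}$, and
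\begin{equation}\label{eq:lower}
\alpha_k(A)\ge\alpha_1(A)\ge\rho\,\frac{1-q}{1+q}\Big(\ell-\frac1{1-q^2}\Big).
\end{equation}
\end{example}

\begin{corollary}[exact asymptotics]\label{cor:asymptotics}
Fix $k$, $s$, and $\rho$.
\begin{enumerate}[label=(\alph*),nosep]
\item Over $(s,\rho)$-structured matrices of all sizes with masking at most $\beta$, the supremum of $\alpha_k(A)$ is $(\frac14+o(1))\,\rho\ln\frac1{1-\beta}$ as $\beta\to1$.
\item Over all $(s,\rho)$-structured $p\times p$ matrices, the supremum is $(1+o(1))\,\rho\,\frac{\ln p}{\ln\ln p}$ as $p\to\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:log} and from Theorem~\ref{thm:free} with $T=\ln p/(\ln\ln p)^2$, since $\varepsilon$ is arbitrary.

For the lower bound in (a), fix $q$ and take the largest $\ell$ with $q^{2\ell}(1-q^2)^2\ge1-\beta$. Then $\ell\sim\ln\frac1{1-\beta}\big/\big(2\ln\frac1q\big)$. Apply \eqref{eq:lower}, and note that $(1-q)/\big(2(1+q)\ln\frac1q\big)\to\frac14$ as $q\to1$. For (b), take the largest $\ell$ with $(8\rho\ell)^{\ell+1}\le p$, so that $\ell\sim\ln p/\ln\ln p$, and let $q\to0$ in \eqref{eq:lower}.
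\end{proof}

\begin{remark}\label{rem:AW}
Some incoherence is described as unavoidable in~\cite{TJZ}. Part (b) confirms that no dimension-independent rate holds for all structured matrices, but shows that the loss is only a factor of order $\ln p/\ln\ln p$.

For large $s$ and $\rho$, the additive form of Theorem~\ref{thm:main} cannot survive without $\beta$, even up to logarithmic factors. By \cite[Theorem~1.1]{AW}, a Walsh--Hadamard matrix of large order $N$ is $(s,\rho)$-structured with $s,\rho\le N^{1-c}$, whereas its $\alpha_1$ equals $N/2$.
\end{remark}

\section{Convergence analysis of R2-Trust}\label{sec:run}

Algorithm~\ref{alg:r2} restates R2-Trust \cite[Algorithm~2]{TJZ} for exact projections, with each candidate charged its full budget $k(m+n)$. Recomputing $L_t$ after a sparse update is the rectification step, which the analysis in~\cite{TJZ} omits. The pair $(S_t,L_t)$ needs at most $tk(m+n)$ stored values.

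\begin{algorithm}[ht]
\caption{R2-Trust with exact projections}\label{alg:r2}
\begin{algorithmic}
\State $S_0\gets0$,\quad $\Gamma\gets\emptyset$,\quad $r\gets0$
\For{$t=0,1,2,\dots$}
\State $L_t\gets$ a truncated SVD of $A-S_t$ with $r$ terms
\State $R_t\gets A-S_t-L_t$,\quad $\tilde\Gamma\gets\Gamma\cup\supp\big(\cP_{k(m+n)}(R_t)\big)$
\If{$\fn{\cP_{\tilde\Gamma}(R_t)}^2>\sum_{i\le k}\sigma_i(R_t)^2$}
\State $S_{t+1}\gets S_t+\cP_{\tilde\Gamma}(R_t)$,\quad $\Gamma\gets\tilde\Gamma$
\Else
\State $S_{t+1}\gets S_t$,\quad $r\gets r+k$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The residuals need not remain $(s,\rho)$-structured, but \eqref{eq:detect} applies to all of them. The remaining difficulty is that $R_t$ is not orthogonal to $S_t$. We use the fact that, when their inner product has the unfavorable sign, it slows the growth of $\fn{S_t}$.

\begin{theorem}[complete runs]\label{thm:run}
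Let $A$ be arbitrary, let $X$ be an $\alpha$-detectable matrix of the same size with $\alpha\ge k$, and let $0<\varepsilon<1$. Then Algorithm~\ref{alg:r2} satisfies
\[
\fn{R_t}^2\le\fn{A-X}^2+\varepsilon\fn A^2\qquad\text{for all }t\ge\frac{8\alpha}{k\varepsilon}\Big(2+\ln\frac1\varepsilon\Big).
\]
\end{theorem}
\begin{proof}
Normalize $\fn A=1$. Replacing $X$ by its scalar multiple closest to $A$, we may assume $\fn X\le1$. Put $B=\sqrt{\alpha/k}\ge1$ and $a_t=\fn{R_t}^2-\fn{A-X}^2$. Let $g_t\ge0$ be such that $g_t^2$ is the larger of the two quantities compared in iteration $t$. Then $g_t^2\ge\Delta_k(R_t)$. Since rectification cannot increase the error, $a_{t+1}\le a_t-g_t^2$.

Suppose that $a_N>\varepsilon$, so that $\varepsilon<a_t\le1$ for all $t\le N$. As $\ip{R_t}{L_t}=0$, we have
\[
\fn{R_t}^2=\ip{R_t}{A-X}+\ip{R_t}X-\ip{R_t}{S_t}.
\]
The first term is at most $\frac12(\fn{R_t}^2+\fn{A-X}^2)$, and the second is at most $Bg_t$ by \eqref{eq:detect}. Thus
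\begin{equation}\label{eq:key}
a_t\le2Bg_t-2\ip{R_t}{S_t}.
\end{equation}
In a sparse iteration, $S_t$ is supported in $\tilde\Gamma$, and therefore
\[
\fn{S_{t+1}}^2-\fn{S_t}^2=2\ip{R_t}{S_t}+g_t^2\le2Bg_t-a_t+g_t^2\le B^2\frac{g_t^2}{a_t}+g_t^2 .
\]
In a low-rank iteration, $S_t$ does not change. For $t<N$ we have $g_t^2/a_t\le1-a_{t+1}/a_t\le\ln(a_t/a_{t+1})$. Summation gives $\fn{S_t}^2\le B^2\ln(1/\varepsilon)+1$ for all $t\le N$.

Returning to \eqref{eq:key}, we find $a_t^2\le8g_t^2(B^2+\fn{S_t}^2)\le Qg_t^2$, where $Q=8B^2(2+\ln(1/\varepsilon))$. Hence $1/a_{t+1}-1/a_t\ge g_t^2/a_t^2\ge1/Q$ for $t<N$. It follows that $N/Q<1/a_N<1/\varepsilon$, that is, $N<Q/\varepsilon$.
\end{proof}

\begin{corollary}[approximation of the frontier]\label{cor:frontier}
Let $A$ be any matrix. A single run of Algorithm~\ref{alg:r2} has the following property for all $s,\rho\ge k$, all $(s,\rho)$-structured $X$, and all $0<\varepsilon<1$. Some iterate has squared error at most $\fn{A-X}^2+\varepsilon\fn A^2$ and uses at most
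\[
C\,(m+n)\,\min\Big\{\frac{s+\rho}{1-\beta},\ \rho\,(s+\ln p)\Big\}\,\frac{\ln(2/\varepsilon)}{\varepsilon}
\]
stored values. Here $\beta$ is the masking of $X$, and the first term is read as infinite if $\beta=1$.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:run} with Theorems~\ref{thm:main} and~\ref{thm:free}, using $\alpha^\circ\le2(s+\rho)/(1-\beta)$.
\end{proof}

The budget allowed to $X$ is $(s+\rho)(m+n)$. For fixed $\varepsilon$ and $\beta<1$, the algorithm is therefore within a constant factor of that budget, without knowing $s$, $\rho$, or $\beta$.

\section{Conclusion}\label{sec:conclusion}

We found the optimal constant in the per-iteration guarantee for sparse-plus-low-rank embedding, determined its behavior under nearly complete masking, and proved rates that need no incoherence. We also extended the analysis from one iteration to complete runs of R2-Trust on arbitrary inputs.

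Two questions remain. When $s$ and $\rho$ are both large and the masking is unrestricted, there is a polynomial gap between Theorem~\ref{thm:subproduct} and the lower bound in Remark~\ref{rem:AW}. Also, Theorem~\ref{thm:run} gives an additive error and assumes exact projections. We do not know whether R2-Trust or its randomized variant achieves a relative error at comparable cost.

\end{document}
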